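# Dynamics of Simultaneous Perturbation Stochastic Approximation on Nondifferentiable Convex Functions: Sharp Dimension Bounds and Undecidability

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note studies projected simultaneous perturbation stochastic approximation (SPSA) on nondifferentiable strongly convex functions of $r$ variables. Perturbations are Bernoulli, step sizes and difference intervals decay like $k^{-\alpha}$ and $k^{-\gamma}$ with $0<3\gamma<\alpha\le1$, and the noise is centered with bounded moments. The least $r$ for which the iterates can reproduce every $C^2$ vector field on the unit ball of $\mathbb R^m$, on an affine subspace, is $m+1$ for $m\le2$ and $m+2$ for $m\ge3$. Cycles in the interior of the constraint box occur for $r=3$ but not for $r=2$. Up to scaling, every nonempty compact connected subset of $\mathbb R^{r-2}$ is, for some objective, the almost sure limit set from every start. For semialgebraic objectives in 32 variables, it is undecidable whether SPSA converges to the minimizer from all starting points and starting indices.**

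***Index Terms*—Convex analysis, limit sets, simultaneous perturbation stochastic approximation (SPSA), undecidability.**

## I. INTRODUCTION

Spall's SPSA algorithm [14] estimates a gradient from two function measurements, whatever the dimension. Its original analysis requires a smooth objective. He, Fu, and Marcus [4, Prop. 2] state that convexity is enough. They argue that, with finitely supported perturbations, the iterates follow the projected form of $\dot\theta\in-\partial f(\theta)$ and converge to a minimizer.

Other work on difference methods for nonsmooth functions has gone in several directions. Gaussian differences estimate the gradient of a smoothed function, which yields convergence [9]. Ramaswamy and Bhatnagar [10] confine gradient methods with small persistent errors to a neighborhood of the minimum set. Closest to our subject, Khan and Yuan [7] show that limits of central differences at a fixed point are subgradients in two variables, but need not be in three. These results do not describe the motion of SPSA along a set where $f$ is nondifferentiable.

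The argument of [4] has two gaps at such sets. The subgradient in its Lemma 1 depends on the current perturbation, so it cannot be taken out of the conditional expectation in its Lemma 2. Also, that Lemma 1 uses convergence of difference quotients at a fixed point, although the iterate moves. One may still hope that the iterates converge to some point, or that a checkable hypothesis identifies the objectives for which the conclusion holds.

We show that both hopes fail, for the customary gains and even without noise. The iterates can follow an arbitrary smooth flow (Proposition 2) and have an arbitrary connected limit set in codimension two (Proposition 3). Lower bounds then give the exact dimensions needed for arbitrary flows on affine subspaces and for cycles (Propositions 4 and 5). Finally, convergence is undecidable (Proposition 6). In particular, [4, Prop. 2] is false as stated.

The main construction rests on one observation. A finite set of directions is determined by its image under a generic projection onto a plane. A homogeneous function on that plane can therefore recognize each perturbation and report any slope for it. Adding a large multiple of the planar norm restores convexity and holds the iterates where this happens.

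Embedding arbitrary dynamics in a restricted class of systems follows Smale [13]. That a boundary layer can change the sliding velocity along a discontinuity is familiar in switched systems [5]. Pathological subgradient dynamics are known for nonconvex functions [3]. Undecidability of stability was studied in [2] and recently proved for polynomial fields in [8], [12]. Here we need a failure of stability that survives small errors, so we construct our own field.

We now fix the setting. Let $f:\mathbb R^r\to\mathbb R$ be convex and let $H$ be a compact hyperrectangle. Starting from an index $k_0\ge1$ and a point $\theta_{k_0}\in H$, SPSA computes
$$\theta_{k+1}=\Pi_H\Big(\theta_k-\alpha_kW_k\frac{F_k^+-F_k^-}{2c_k}\Big),\qquad F_k^\pm=f(\theta_k\pm c_k\Delta_k)+\phi_k^\pm, \tag{1}$$
where $W_k$ is the vector of reciprocals of the components of $\Delta_k$. We assume the following throughout.

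- **A.1)** Each $\Delta_k$ is independent of the past and has a fixed, finitely supported law. Its components are nonzero, and the law is invariant under changing the sign of any one component.
- **A.2)** $\alpha_k=\bar a(k+A)^{-\alpha}$ and $c_k=\bar c\,k^{-\gamma}$, where $\bar a,\bar c>0$, $A\ge0$, and $0<3\gamma<\alpha\le1$.
- **A.3)** Given the past and $\Delta_k$, the noise $\phi_k^+-\phi_k^-$ has mean zero, and each of its absolute moments is bounded by a constant.

The *Bernoulli* case is the uniform law on $\{-1,1\}^r$. Condition A.2) includes the usual exponents $(1,1/6)$ and $(0.602,0.101)$. With zero or independent Gaussian noise of fixed variance, all the gain, perturbation, and noise hypotheses of [4, Prop. 2] hold. The objectives constructed below do not depend on the gains or the noise.

## II. MEAN DIRECTION AND REFORMULATION OF THE ALGORITHM

The *mean direction* of a function $f$ is
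$$g_c(\theta)=E\Big[W\,\frac{f(\theta+c\Delta)-f(\theta-c\Delta)}{2c}\Big].$$
By A.1), $E[W\Delta^T]=I$. If $f$ is $\ell$-Lipschitz on a convex set containing the points involved, then
$$|g_c|\le C_0\ell,\qquad |g_c(\theta)-g_c(\theta')|\le C_0\ell\min\Big\{\frac{|\theta-\theta'|}{c},1\Big\},\qquad |g_c-g_{c'}|\le C_0\ell\,\Big|\log\frac c{c'}\Big|, \tag{2}$$
where $C_0$ depends only on the law of $\Delta$.

Put $t_k=\sum_{j=k_0}^{k-1}\alpha_j$. Let $\theta(t)$ and $k(t)$ interpolate $\theta_k$ and $k$ linearly at these times. Set $c(t)=\bar c\,k(t)^{-\gamma}$ and $\tau(t)=\log(1/c(t))$. Since $\alpha\le1$, the derivative $\dot\tau$ is bounded. Constants below never depend on $k_0$ or on the sample path.

Let $\delta=\min\{(\alpha-3\gamma)/4,\gamma\}$ and $n_k=\lceil k^{\alpha-\gamma-\delta}\rceil$. Given $k_1\ge k_0$, divide the indices $k\ge k_1$ into consecutive blocks, where a block beginning at $k$ has length $n_k$. Let $x(t)$ interpolate the iterates linearly between the beginnings of the blocks.

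*Lemma 1:* There are increasing events $\mathcal G_k$ with $\Pr(\mathcal G_k)\ge1-C/k$ and the following property. Fix a compact set $H_0\subset\operatorname{int}H$. If $k_1$ is large and $\mathcal G_{k_1}$ occurs, then throughout each block whose first iterate lies in $H_0$,
$$\dot x(t)=-g_{c(t)}(x(t))+O(k(t)^{-\delta}),\qquad \theta_k-x(t_k)=O(c_kk^{-\delta}). \tag{3}$$

*Proof:* Write the unprojected increment as $\alpha_k(-g_{c_k}(\theta_k)+e_k)$. The $e_k$ are martingale differences with $L^p$ norms $O(1/c_k)$ for every $p$. By Burkholder's inequality, the $L^p$ norm of
$$S_k=\max_{n\le n_k}\Big|\sum_{j=k}^{k+n-1}\alpha_je_j\Big|$$
is $O(\sqrt{n_k}\,\alpha_k/c_k)=O(k^{-\gamma-5\delta/2})$. Taking $p$ large gives $\Pr(S_k>k^{-\gamma-2\delta})=O(k^{-2})$. Let $\mathcal G_{k_1}$ be the event that $S_k\le k^{-\gamma-2\delta}$ for all $k\ge k_1$.

A block beginning at $k$ has duration of exact order $k^{-\gamma-\delta}$. If it begins in $H_0$, induction shows that the projection is inactive and the displacement is $O(c_kk^{-\delta})$. By (2), the mean direction varies by $O(k^{-\delta})$ over the block. The noise sum divided by the duration is also $O(k^{-\delta})$. □

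Let $B$ be the closed unit ball of $\mathbb R^m$ and let $V$ be a $C^2$ vector field on $\mathbb R^m$. We say that $f$ *realizes* $V$ if there is an injective affine map $\iota:\mathbb R^m\to\mathbb R^r$, with $\iota(B)\subset\operatorname{int}H$, that has the following property. Fix $y_0\in\operatorname{int}B$ and $\varepsilon>0$, and start at $\theta_{k_0}=\iota(y_0)$. With probability tending to one as $k_0\to\infty$, there is an absolutely continuous path $y$ with $y(0)=y_0$ such that
$$|\dot y-V(y)|\le\varepsilon,\qquad|\theta_k-\iota(y(t_k))|\le\varepsilon$$
until $y$ leaves $\operatorname{int}B$. If $y$ never leaves, these bounds must hold forever.

## III. BASIC TRACKING RESULT

All our constructions use $H=[-3,3]^r$. Let the rows of an $m\times r$ matrix $Q$ and an $(r-m)\times r$ matrix $P$ together form an orthonormal basis. Write $y=Q\theta$ and $z=P\theta$. The mean direction of $|z|$ is $G(z/c)$, where
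$$G(\zeta)=\tfrac12E\big[W(|\zeta+P\Delta|-|\zeta-P\Delta|)\big].$$
Consider objectives of the form
$$f=f_0+K'(|\theta|^2-1)_+^3,\qquad f_0=M|z|+\langle b,\theta\rangle+w(\theta). \tag{4}$$
The added term is convex. Its gradient is $\lambda(\theta)\theta$, where $\lambda(\cdot)=6K'(|\cdot|^2-1)_+^2$. We impose three conditions.

- **B.1)** There are $\kappa>0$ and a bounded Lipschitz map $\zeta^*=\zeta^*(y)$ such that, for all $y$ and $\zeta$,
$$\langle\zeta-\zeta^*,P(G(\zeta)-G(\zeta^*))\rangle\ge\kappa|\zeta-\zeta^*|\min\{|\zeta-\zeta^*|,1\}.$$
- **B.2)** The function $w$ is $\ell$-Lipschitz on the ball of radius $3\sqrt r+2$, and $M\kappa\ge C_0\ell+1$.
- **B.3)** At $z=c\zeta^*(y)$, the mean direction of $f_0$ is $-Q^TV(y,\tau)+O(\tau^{-2})$, uniformly in $y\in QH$, as $\tau=\log(1/c)\to\infty$.

*Proposition 1:* Assume B.1)–B.3), and let $K'$ be large enough in terms of a Lipschitz constant of $f_0$. Write $x(t)=(y(t),z(t))$.

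(a) For every $k_0$ and every start, with probability one (w.p. 1), for a large enough $k_1$ and all large times,
$$\dot y=V(y,\tau)-\lambda(y)y+O(\tau^{-2}),\qquad z=O(c),\qquad\theta_k-x(t_k)=O(c_k). \tag{5}$$

(b) Let $\theta_{k_0}\in Q^TB$ and $k_1=k_0\to\infty$. With probability tending to one, (5) holds for all $t\ge t^*$, where $t^*\to0$. If $V$ is $C^2$ and does not depend on $\tau$, then $f$ realizes $V$.

*Proof:* The proof is given in the Appendix. □

## IV. PRESCRIBED DYNAMICS OF THE SPSA ALGORITHM

*Lemma 2:* Let $r=m+2$. The matrix $P$ can be chosen so that B.1) holds with $\zeta^*=0$ and there is a map $\psi:\mathbb R^2\to\mathbb R^m$, rational and smooth away from zero, with
$$\psi(tz)=t\psi(z)\quad(t\in\mathbb R),\qquad\psi(P\Delta)=Q\Delta\quad\text{on the support of }\Delta.$$

*Proof:* For $\zeta=\rho\omega$ with $|\omega|=1$,
$$\langle\zeta,PG(\zeta)\rangle=\frac{\rho^2}{1+\rho}\,E\Big[\frac{2(1+\rho)\langle\omega,PW\rangle\langle\omega,P\Delta\rangle}{|\rho\omega+P\Delta|+|\rho\omega-P\Delta|}\Big].$$
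Let $P_0$ select the first two coordinates. For $P$ near $P_0$, the expectation is jointly continuous in $P$, $\omega$, and $\rho\in[0,\infty]$.

At $P_0$, it equals $E[1/|P_0\Delta|]$ for $\rho=0$ and $1$ for $\rho=\infty$. It is positive in between: pairing $\Delta$ with its reflection in coordinate $i$ shows that $G_i(\zeta)$ has the strict sign of $\zeta_i$, for $i=1,2$. Compactness now gives B.1) for all $P$ near $P_0$.

Choose one support point $d_l$ on each line through zero that meets the support. For $l\ne j$, $\det(Pd_l,Pd_j)$ is a nonzero polynomial in $P$. Take a rational matrix near $P_0$ at which none of these polynomials vanishes, and orthonormalize its rows. With $z_l=Pd_l$, put $\psi(0)=0$ and
$$\psi(z)=\sum_lQd_l\,\frac{\langle z,z_l\rangle}{|z_l|^2}\prod_{j\ne l}\frac{\det(z,z_j)^2\,|z_l|^2}{\det(z_l,z_j)^2\,|z|^2}.$$
This map has the required properties. □

Call a $C^2$ field $V(y,\tau)$, $\tau\ge1$, *admissible* if the following bounds hold on bounded sets of $y$. The field and its first two $y$-derivatives are bounded, and $V_\tau$, $V_{\tau\tau}$, $V_{y\tau}$ are $O(\tau^{-2})$. Every $C^2$ field independent of $\tau$ is admissible.

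*Proposition 2:* Let $r=m+2\ge3$ and let $V$ be admissible. There is a strongly convex $f$, minimized at $0$, for which the conclusions of Proposition 1 hold.

*Proof:* Let $u(y,\tau)$ be $-V(y,\tau)-2y$ multiplied by a compactly supported $C^2$ cutoff in $y$ that equals one on $QH$. Write $z=\rho(\cos\varphi,\sin\varphi)$ and
$$h(y,\tau,\varphi)=\langle u(y,\tau),\psi(\cos\varphi,\sin\varphi)\rangle.$$
Choose $C_1\ge2$ to bound $h$ and its derivatives through order two, and also $\tau^2$ times those derivatives that involve $\tau$. Put $\rho_0=1/(2C_1)$. Let $\chi$ be a $C^2$ cutoff with values in $[0,1]$, equal to one on $[0,\rho_0/2]$ and zero beyond $\rho_0$. In (4), take $b=0$ and
$$w=\chi(\rho)\,\rho\Big(h(y,\tau,\varphi)+\frac{3C_1}{\tau}\Big)+|y|^2+K|z|^2,\qquad\tau=\log\frac1\rho. \tag{6}$$
If $V$ does not depend on $\tau$, omit the term $3C_1/\tau$. The function $w$ extends to $z=0$ and is locally Lipschitz.

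We first check convexity. Where $\chi=1$, we have $f_0=\rho\tilde h+|y|^2+K|z|^2$ with $\tilde h=h+3C_1/\tau+M$. In the orthonormal polar frame, the $z$-Hessian of $\rho\tilde h$ is
$$\frac1\rho\begin{pmatrix}\tilde h_{\tau\tau}-\tilde h_\tau&-h_{\varphi\tau}\\-h_{\varphi\tau}&h_{\varphi\varphi}+\tilde h-\tilde h_\tau\end{pmatrix}.$$
Inside the matrix, the diagonal entries are at least $C_1/\tau^2$ and $M-3C_1$. The off-diagonal entries have modulus at most $C_1/\tau^2$. So the matrix is positive semidefinite for $M\ge4C_1$. In the $\tau$-independent case its first row and column vanish, and the same conclusion holds.

In the cutoff annulus, the $z$-Hessian of $f_0-|y|^2-K|z|^2$ is bounded below independently of $M$. Everywhere off $z=0$, the $y$-Hessian of this function has norm at most $1/2$, and its mixed derivatives are bounded independently of $M$. Hence some $K$, independent of $M$, gives $\nabla^2f_0\succeq I$ off $z=0$. Every segment is a limit of segments missing this codimension-two subspace. Thus $f_0$ is strongly convex.

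Now choose $M>\max\{4C_1,\ell\}$ satisfying B.2). Then $f(y,z)\ge f(y,0)\ge f(0)$.

It remains to check B.3). At $z=0$, the terms depending only on $|z|$ cancel in the central difference. Let $\tau=\log(1/c)$ and $\tau'=\tau-\log|P\Delta|$. For small $c$, Lemma 2 shows that the difference quotient of $f_0$ is
$$\Big\langle\frac{u(y+cQ\Delta,\tau')+u(y-cQ\Delta,\tau')}2+2y,\;Q\Delta\Big\rangle=-\langle V(y,\tau),Q\Delta\rangle+O(\tau^{-2}).$$
Multiplying by $W$ and taking expectations gives B.3). □

The increments of SPSA tend to zero w.p. 1, so its limit set is compact and connected. In codimension two there is no other restriction on its shape.

*Proposition 3:* Let $r\ge3$, and let $L\subset\mathbb R^{r-2}$ be nonempty, compact, connected, and contained in $\frac12B$. There is a strongly convex $f$, minimized at $0$, such that for every $k_0$ and every start, the set of limit points of $\{\theta_k\}$ is $Q^TL$ w.p. 1.

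*Proof:* Fix a base point in $L$. The open $1/(2n)$-neighborhood of $L$ is connected. It therefore contains a smooth loop at the base point that visits a $1/n$-net of $L$. Concatenate these loops, pausing at the base point and slowing them down. This gives a $C^2$ curve $\Gamma:[0,\infty)\to B$ with limit set $L$ and with $\Gamma',\Gamma''\to0$.

The field $V(y,\tau)=(\Gamma(\log\tau)-y)/\tau$ is admissible. Apply Proposition 2 and put $D=y-\Gamma(\log\tau)$. We have $\langle D,\lambda(y)y\rangle\ge0$, since $\lambda$ vanishes on $B$. As $\dot\tau$ is bounded, (5) gives
$$\frac d{dt}|D|\le-\frac{|D|-o(1)}{\tau}.$$
Since $\tau$ grows at most linearly, $\int dt/\tau=\infty$. Hence $D\to0$. Also $z\to0$, and the claim follows. □

## V. SHARP DIMENSION BOUNDS

For Bernoulli perturbations and $P=n^T$ with $|n|=1$,
$$G(\zeta)=\operatorname{sgn}(\zeta)\,E\big[\Delta\operatorname{sgn}\langle n,\Delta\rangle\min\{|\zeta|,|\langle n,\Delta\rangle|\}\big]. \tag{7}$$
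This is a polygonal curve with finitely many pieces. Its normal component $\langle n,G\rangle$ is strictly increasing on $[-\|n\|_1,\|n\|_1]$, and $G=\pm n$ outside that interval.

*Lemma 3:* In the Bernoulli case with $m\le2$, every $C^2$ field on $\mathbb R^m$ is realized in $\mathbb R^{m+1}$ by a maximum of two strongly convex $C^2$ functions. The conclusions of Proposition 1 hold for this objective.

*Proof:* For $m=1$, take $n=(2,1)/\sqrt5$ and $J=[1/\sqrt5,3/\sqrt5]$. For $m=2$, take $n=(3,2,1)/\sqrt{14}$ and $J=[2/\sqrt{14},4/\sqrt{14}]$. By (7), $G(\zeta)=p+\zeta v$ on $J$, where, respectively,
$$p=\frac{(1,-1)}{2\sqrt5},\quad v=\frac{(1,1)}2\qquad\text{or}\qquad p=\frac{(1,-1,1)}{2\sqrt{14}},\quad v=\frac{(1,1,0)}2.$$
In both cases $Qp$ and $Qv$ span $\mathbb R^m$. With $u$ as in Proposition 2, write $u=a_1Qp+a_2Qv$, where $a_1,a_2$ are linear functions of $u$. Let $\zeta_0$ be the midpoint of $J$, and set
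$$b=-MG(\zeta_0),\qquad\zeta^*=\frac{M\zeta_0+a_2}{M+a_1},$$
$$w=\chi(|z|)\big(a_1|z|-\langle n,a_1p+a_2v\rangle z\big)+|y|^2+Kz^2.$$

For large $M$, the coefficient $M+\chi a_1$ of $|z|$ in $f$ is positive. Thus $f$ is the maximum of the two functions obtained by replacing that factor $|z|$ by $z$ and by $-z$. A narrow cutoff $\chi$ and a large $K$, both independent of $M$, make both functions strongly convex, as in Proposition 2.

For large $M$, $\zeta^*$ lies in the middle half of $J$. So B.1) holds with $\kappa$ independent of $M$, and B.2) can be met. At $z=c\zeta^*$, the mean direction of $f_0$ is
$$(M+a_1)G(\zeta^*)-MG(\zeta_0)-\langle n,a_1p+a_2v\rangle n+2Q^Ty+O(c).$$
The first two terms sum to $a_1p+a_2v$. The whole expression is therefore $Q^T(u+2y)+O(c)$, which is B.3). □

*Proposition 4:* In the Bernoulli case, the least $r$ such that every $C^2$ field on $\mathbb R^m$ is realized by some convex function on $\mathbb R^r$ is
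$$m+1\quad\text{for }m=1,2,\qquad\qquad m+2\quad\text{for }m\ge3.$$
The same is true with "strongly convex" in place of "convex."

*Proof:* Proposition 2 and Lemma 3 give the upper bounds. For the lower bounds, suppose that a convex $f$ realizes $V(y)=y$. Translate so that $\iota(0)=0$. By Gronwall's inequality, a run started at $\theta\in\iota(\operatorname{int}B)$ converges in probability to $e^t\theta$ on a short time interval, as $k_0\to\infty$. We use standard continuity and differentiability properties of convex functions [11, Secs. 24–25].

Suppose that $r=m$. If $f$ is differentiable at $\theta$, then $g_c(\theta')\to\nabla f(\theta)$ as $(\theta',c)\to(\theta,0)$. By Lemma 1, $\nabla f(\theta)=-\theta$ on a dense subset of an open set. This contradicts monotonicity of $\nabla f$.

Suppose that $r=m+1$ and $m\ge3$. Use orthonormal coordinates $(y,z)$ in which the range of $\iota$ is $z=0$, with unit normal $n$. Put $\varphi(y)=f(y,0)$. The directional derivatives $f'((y,0);\pm n)$ are upper semicontinuous in $y$, hence continuous on a residual set. Also, $\varphi$ is differentiable on a residual set. Take a starting point $(y_0,0)$ with $y_0$ in both sets.

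The subdifferential at this point is a segment $b+[-a,a]n$, with $Qb=\nabla\varphi(y_0)$. Subgradients at nearby points accumulate only on this segment. At points with $z>0$, their normal components are at least $f'((y,0);n)$, which tends to $\langle n,b\rangle+a$. They therefore converge to $b+an$. On the other side they converge to $b-an$.

It follows that $f-\langle b,\theta\rangle-a|z|$ is $\varepsilon$-Lipschitz near $(y_0,0)$, for any given $\varepsilon>0$. For small $T$, with probability tending to one, Lemma 1 gives
$$\dot x=-b-aG(z/c)+O(\varepsilon)\quad\text{on }[0,T]. \tag{8}$$
Let $N(\zeta)=\langle n,b+aG(\zeta)\rangle$ and $\Phi(\zeta)=\int_0^\zeta N$. Since $\Phi-\zeta N$ is bounded and $\dot c\to0$,
$$\frac d{dt}\big[c\,\Phi(z/c)\big]=N\dot z+\dot c\,(\Phi-\zeta N)=-N^2+O(\varepsilon)+o(1).$$
Now $|c\,\Phi(z/c)|\le C|z|$, while $z(0)=0$ and $z(T)\to0$ in probability. So the time average of $N^2$ is $O(\varepsilon)+o(1)$.

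Let $k_0\to\infty$ and then $\varepsilon,T\to0$, choosing sample paths on which these estimates hold. Any weak limit of the time distribution of $G(z/c)$ is concentrated on points of the curve where $N=0$. If $a>0$, there is at most one such point, by (7). Averaging (8) therefore yields
$$y_0+\nabla\varphi(y_0)=-aQG(\zeta)\quad\text{for some }\zeta.$$
This also holds if $a=0$.

By (7), the right side lies in a fixed finite union of subspaces of dimension at most two. One of them, say $S$, contains $y+\nabla\varphi(y)$ for a set of $y$ dense in some open set. Since $m\ge3$, there is a small $e\ne0$ orthogonal to $S$. Choose $y_j\to y$ and $y_j'\to y+e$ in that dense set. Monotonicity gives
$$\big\langle y_j'+\nabla\varphi(y_j')-y_j-\nabla\varphi(y_j),\;y_j'-y_j\big\rangle\ge|y_j'-y_j|^2\to|e|^2.$$
The first factor is bounded and lies in $S$, so the left side tends to zero. This is a contradiction. □

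The next bound allows curved paths. Say that a run *has a cycle* if some subsequence of the shifts $\theta(t_k+\cdot)$ converges uniformly on an interval $[0,T]$ to a simple closed curve in $\operatorname{int}H$.

*Proposition 5:* If $r=2$ and $f$ is strongly convex, then w.p. 1 the run has no cycle. For $r=3$ and Bernoulli perturbations, there are a strongly convex $f$ and a start for which the run has a cycle with probability tending to one as $k_0\to\infty$.

*Proof:* For $r=3$, apply Lemma 3 to $V(y)=(\frac14-|y|^2)y+(-y_2,y_1)$ and start on $|y|=1/2$. Small errors cannot carry a solution out of the annulus $1/4\le|y|\le3/4$. The error in (5) tends to zero, so $|y|\to1/2$ and the angular velocity tends to one.

For $r=2$, we adapt Bendixson's divergence argument. Fix a sample path on which $\mathcal G_k$ holds for large $k$, and suppose that it has a cycle $\Gamma$. Lemma 1 gives polygonal paths $x_j\to\Gamma$ on $[0,T]$ that satisfy (3). Their difference intervals $c^{(j)}(t)$ obey
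$$\log\frac{c^{(j)}(t)}{c^{(j)}(0)}\to-\vartheta t$$
uniformly, where $\vartheta=\gamma/\bar a$ if $\alpha=1$ and $\vartheta=0$ otherwise.

Fix a closed disk $D$ inside $\Gamma$ and a small $\varepsilon>0$. Since $\Gamma$ is injective on $[0,T-\varepsilon]$, there is a smooth function $\sigma$ on the plane with $|\sigma(\Gamma(t))+\vartheta t|\le\varepsilon$ on that interval. Define the Lipschitz field
$$X_j(\theta)=g_c(\theta),\qquad c=c^{(j)}(0)e^{\sigma(\theta)}.$$
By (2) and (3), $\dot x_j=-X_j(x_j)+O(\varepsilon)$ on $[0,T-\varepsilon]$ for large $j$. So the component of $X_j$ normal to this path is $O(\varepsilon)$.

Close the path by a segment, which has length $O(\varepsilon)$. The resulting polygon has bounded length, misses $D$, and winds around it. Thus $D$ lies in a bounded component $U_j\subset H$ of its complement. The divergence theorem gives
$$\int_{U_j}\operatorname{div}X_j\le C\varepsilon, \tag{9}$$
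with $C$ independent of $\varepsilon$.

For large $j$, the maps $\theta\mapsto\theta\pm c(\theta)\Delta$ are diffeomorphisms near $H$. Hence, almost everywhere,
$$\operatorname{div}X_j=\sum_{i=1}^2E\Big[\frac{\partial_if(\theta+c\Delta)}{c\Delta_i}\Big]+\langle c\,\partial_cg_c,\nabla\sigma\rangle.$$
Let $\mu>0$ be the modulus of strong convexity. Pairing $\Delta$ with its reflection in coordinate $i$ shows that each expectation is at least $\mu$. The vector
$$c\,\partial_cg_c=\tfrac12E\big[W\langle\nabla f(\theta+c\Delta)+\nabla f(\theta-c\Delta),\Delta\rangle\big]-g_c$$
is bounded and tends to zero for almost every $\theta$. By dominated convergence, (9) implies $2\mu\operatorname{area}(D)\le C\varepsilon$. This is false for small $\varepsilon$. □

## VI. UNDECIDABILITY OF CONVERGENCE

We use Matiyasevich's nine unknowns theorem [6]: no algorithm decides whether an integer polynomial in nine variables has a zero in $\mathbb N^9$, where $0\in\mathbb N$.

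A *trap* for a field $V$ is a nonempty compact set that no path with $|\dot y-V(y)|\le\varepsilon$ can leave, for some $\varepsilon>0$.

*Lemma 4:* From an integer polynomial $F$ in nine variables one can compute a semialgebraic $C^2$ field $V$ on $\mathbb R^{30}$, equal to a negative multiple of $y$ for $|y|\ge1$, with the following properties.

(a) If $F$ has no zero in $\mathbb N^9$, then $0$ is globally asymptotically stable.

(b) If $F$ has such a zero, then $V$ has a trap in $\operatorname{int}B\setminus\{0\}$.

*Proof:* The field detects integers by resonance. For $s>0$, write
$$y=(s,\,sv,\,s^2p,\,s^2\xi),\qquad v\in\mathbb C,\quad p\in\mathbb R^9,\quad\xi\in\mathbb C^9.$$
Put $R=\max_j\{|v|/2,\,s|p_j|,\,s|\xi_j|\}$ and $\mathcal C=\{0<s\le0.01,\ R\le1\}$. The function $\nu=s\max\{1,R\}$ extends to a norm of $y$.

Choose an integer $d\ge4$ such that, for $0<s\le0.01$,
$$\|p\|_\infty\le1/s,\quad\|p-p'\|_\infty\le5s^{d-1}\quad\Longrightarrow\quad|F(p)-F(p')|\le\tfrac14. \tag{10}$$
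Put $\Omega=s^{-d}$, $\beta=s^{d+3}$, and $q=2(1-s)v/(1+|v|^2)$. Thus $|q|\le1-s$ for $s<1$.

Using products of piecewise polynomial cutoffs, choose a semialgebraic $C^2$ function $\chi$ with values in $[0,1]$. It is to equal one when all the conditions in the first row hold, and to vanish unless all those in the second row hold:
$$\begin{array}{llll}|v|\le\frac32,&|F(p)|\le\frac14,&\frac13\le|\xi_j|\le2\ \ \forall j,&s\sqrt{1+|p|^2}\le0.001;\\[3pt]|v|<2,&|F(p)|<\frac12,&\frac14<|\xi_j|<3\ \ \forall j,&s\sqrt{1+|p|^2}<0.002.\end{array}$$
In particular, $\chi=0$ outside the interior of $\mathcal C$. Consider the system
$$\begin{aligned}\dot s&=\beta s(2\chi-1),&\qquad\dot v&=i\Omega v+\beta v(1-|v|^2),\\ \dot\xi_j&=(i\Omega p_j-1)\xi_j+\frac1{1-q},&\dot p_j&=\beta(1-s^2p_j^2)_+^3\,\frac{|\xi_j|^2-1/4}{|\xi_j|^2+1}.\end{aligned} \tag{11}$$

Let $V_0$ be a convex combination of (11) and the field $-y$, semialgebraic and $C^2$ away from zero. Choose it to equal (11) on $\mathcal C$, and $-y$ outside the set $\{0<s\le0.02,\ R\le2\}$. That set lies in $\operatorname{int}B$.

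By the Łojasiewicz inequality [1, Sec. 2.6], $V_0$ and its first two derivatives grow at most polynomially in $1/|y|$ near zero. Hence $V=|y|^{2N}V_0$ is $C^2$ for large $N$. Suitable $d$ and $N$ can be found by Tarski's decision procedure. Away from zero the two fields have the same oriented orbits, so we study $V_0$.

Under both (11) and $-y$, any entry of the maximum defining $R$ is nonincreasing when it is at least one. Also, $s$ decreases outside the interior of $\mathcal C$. Thus $\mathcal C$ is forward invariant. Outside $\mathcal C$,
$$\dot\nu\le-\nu\min\{1,(\nu/2)^{d+3}\}, \tag{12}$$
because $s\ge\nu/2$ wherever (11) has positive weight.

On $\mathcal C$, define
$$\xi_j^*=\sum_{l\ge0}\frac{q^l}{1+i\Omega(l-p_j)},\qquad e_j=\xi_j-\xi_j^*.$$
The series solves the equation for $\xi_j$ when $\dot q=i\Omega q$ and $p_j,\Omega$ are constant. In (11),
$$|\dot q-i\Omega q|\le13\beta,\qquad|\dot p_j|\le\beta,\qquad|\dot\Omega|\le d\beta\Omega.$$
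The derivatives of $\xi_j^*$ with respect to $q$, $p_j$, and $\log\Omega$ are bounded by $s^{-2}$, $\Omega/s$, and $1/s$. Consequently,
$$\frac d{dt}|e_j|\le-|e_j|+\beta\Big(\frac{13}{s^2}+\frac{\Omega+d}s\Big)\le-|e_j|+0.01. \tag{13}$$

To prove (a), consider an orbit starting in $\mathcal C$ with $s=s_1$. Initially $|e_j|\le2/s_1$, so $|e_j|\le0.02$ after time $\log(200/s_1)$. Until then $s\le2s_1$, because $\dot s\le s^8$.

If $\chi>0$ at a later time, then $|\xi_j^*|>1/5$ for every $j$. But
$$|\xi_j^*|\le\frac{s^{d-1}}{\operatorname{dist}(p_j,\mathbb N)}.$$
By (10), some $n\in\mathbb N^9$ then has $|F(n)|<3/4$, and so $F(n)=0$. This is excluded. Therefore $\chi=0$ from then on, and $s$ decreases to zero. Together with (12), this shows that every orbit tends to zero and obeys $\nu(t)\le2\nu(0)$.

To prove (b), let $F(n)=0$ and put $L=1000\sqrt{1+|n|^2}$. With $\eta_j=\Omega(p_j-n_j)$, define a nonempty compact set $\mathcal T$ by
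$$\frac1{2L}\le s\le\frac3L,\qquad\big||v|-1\big|\le\frac1L,\qquad0\le\eta_j\le2,\qquad|e_j|\le0.02.$$
On $\mathcal T$ we have $1-|q|\le4/L$, so $|q|^{n_j}\ge0.996$. The terms of $\xi_j^*$ with $l\ne n_j$ total at most $2s^{d-1}\le0.001$ in modulus. Hence
$$\big||\xi_j|-(1+\eta_j^2)^{-1/2}\big|\le0.025. \tag{14}$$
In particular, $\mathcal T\subset\mathcal C$. Also, $|F(p)|\le1/4$ by (10). Each constraint defining $\mathcal T$ has a strictly inward derivative when it is active:

- At $s=1/(2L)$ we have $\chi=1$, and at $s=3/L$ we have $\chi=0$.
- The radius $|v|$ moves toward one.
- At $\eta_j=0$, (14) gives $\dot\eta_j=\Omega\dot p_j>0$.
- At $\eta_j=2$, (14) gives $\dot p_j\le-\beta/50$. Thus $\dot\eta_j\le\beta(2d-\Omega/50)<0$.
- At $|e_j|=0.02$, the right side of (13) is negative.

By compactness, these inequalities persist under multiplication by $|y|^{2N}$ and under small velocity errors. So $\mathcal T$ is a trap. □

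*Proposition 6:* Take $H=[-3,3]^{32}$, Bernoulli perturbations, and any fixed gains and noise satisfying A.2) and A.3). Consider strongly convex semialgebraic functions minimized at zero, given by formulas with rational coefficients. No algorithm decides whether such a function has the following property:

> For every $k_0$ and every $\theta_{k_0}\in H$, the iterates (1) converge to zero w.p. 1.

Moreover, no algorithm halts on exactly those inputs that have this property.

*Proof:* Given $F$, apply Proposition 2 to the field of Lemma 4. This field does not depend on $\tau$, so no logarithm occurs in (6). Take $P$ and $Q$ with algebraic entries, and use piecewise polynomial cutoffs. The remaining constants need only exceed bounds on semialgebraic functions and their derivatives, so Tarski's procedure finds them. Thus a formula for $f$ is computable from $F$.

Suppose that $F$ has no zero in $\mathbb N^9$. The field $V(y)-\lambda(y)y$ has the same oriented orbits as $V$, so its flow $\Phi$ attracts compact sets uniformly to zero. By (5) and Gronwall's inequality, $y(t+T)-\Phi_T(y(t))\to0$ for each fixed $T$. Hence $y(t)\to0$, and $\theta_k\to0$ w.p. 1.

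Suppose that $F$ has such a zero. Since $f$ realizes $V$, a run started in the image of the trap stays bounded away from zero with probability tending to one as $k_0\to\infty$.

The property therefore holds exactly when $F$ has no zero in $\mathbb N^9$. Polynomials with a zero can be enumerated, so by [6] those without one cannot. □

## VII. CONCLUSION

With the customary gains, strong convexity places little restriction on the motion of SPSA along a nondifferentiable set. It excludes interior cycles in the plane. In three variables Bernoulli SPSA can reproduce any smooth planar flow on a disk, and two extra variables suffice for a flow of any dimension. Proposition 6 limits every repair of [4, Prop. 2] that keeps the algorithm and these gains: an algorithmically checkable sufficient condition must miss some semialgebraic objectives on which SPSA always converges.

We do not claim that 32 is the smallest dimension for undecidability. The lower bound in Proposition 4 concerns affine embeddings, and we have not determined whether curved hypersurfaces can carry every flow when $m\ge3$.

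## APPENDIX
## PROOF OF PROPOSITION 1

We first remove the projection. The mean direction of the added term in (4) is $\lambda(\theta)\theta+O(c)$, and that of $f_0$ is bounded by (2). For large $K'$ and small $c$, we therefore have $\operatorname{sgn}(\theta_i)g_{c,i}(\theta)\ge1$ whenever $\theta\in H$ and $|\theta_i|\ge2$.

Work on $\mathcal G_{k_1}$ with $k_1$ large. Every step then has length at most $1/8$. Splitting sums into blocks gives
$$\Big|\sum_{j=k}^{k'-1}\alpha_je_j\Big|\le\frac{t_{k'}-t_k}2+\frac18,\qquad k_1\le k<k'.$$
While coordinate $i$ is at least $2$, the projection can only decrease it. During such an excursion,
$$\theta_{k',i}\le\theta_{k,i}-\frac{t_{k'}-t_k}2+\frac18.$$
So each excursion ends, and those beginning at height at most $2+1/8$ stay below $5/2$. The lower faces are treated in the same way. Thus the iterates eventually remain in $[-5/2,5/2]^r$, and in case (b) they never leave it. Lemma 1 applies on this box.

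Put $D=z-c\zeta^*(y)$. By (2) and B.3),
$$g_c(\theta)=-Q^TV(y,\tau)+M\big(G(z/c)-G(\zeta^*)\big)+\lambda(\theta)\theta+R+O(\tau^{-2}), \tag{15}$$
where $|R|\le C_0\ell\min\{|D|/c,1\}$. Along $x$, the derivative of $c\zeta^*(y)$ is $O(c)$. Also, $\langle D,z\rangle\ge-Cc|D|$. Both $c$ and $k^{-\delta}$ are $O(\tau^{-2})$. Conditions B.1) and B.2), together with (3), now give
$$\frac d{dt}|D|\le-\min\{|D|/c,1\}+C_2\tau^{-2}.$$

For large $\tau$, the right side is at most $-1/2$ when $|D|\ge c$. Hence $D\to0$. Put $Z=|D|\tau^2/c$. Since $\dot\tau$ is bounded, whenever $Z\ge2C_2$ we have
$$\frac d{dt}\log Z\le-\frac1{2\max\{c,|D|\}}+C. \tag{16}$$
The right side tends to $-\infty$, so eventually $Z\le2C_2$ forever. Then $z/c-\zeta^*=O(\tau^{-2})$ and $z=O(c)$. As $G$ is Lipschitz, the $Q$-component of (15) gives (5). Almost surely $\mathcal G_{k_1}$ occurs for all large $k_1$, which proves (a).

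In case (b), work on $\mathcal G_{k_0}$. We have $\max\{c,|D|\}=O(c(0))$ throughout, and $Z(0)=O(\tau(0)^2)$. By (16), $Z\le2C_2$ from a time $t^*=O(c(0)\log\tau(0))=o(1)$ onward.

Finally, suppose that $V$ does not depend on $\tau$. The path $x$ has bounded speed on $[0,t^*]$. Replace $y$ on that interval by the exact solution of $\dot y=V(y)$ from $y(0)$, and translate the rest of $y$ by the resulting $o(1)$ mismatch. While the new path stays in $B$, the term $\lambda(y)y$ in (5) is $o(1)$. This path has the properties required for $f$ to realize $V$, with $\iota=Q^T$. □
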